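# A Bound on Modeling Error in Observable Operator Models Without the Condition Number, and a Learning Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constructive algorithms for observable operator models (OOMs) magnify the errors in their counting statistics by a condition number $\kappa$. Zhao, Jaeger and Thon bounded this magnification and proposed to minimize it. We show that it can be removed in polynomial time. Let the process have dimension $m$ and $\ell$ symbols, and let the training length $N$ exceed a polynomial threshold. One concave maximization turns their estimate into a valid stochastic process whose total variation error on strings of length $n$ is $\mathcal O(\sqrt{nm^2\ell/N}\,\ln N)$, with an absolute constant. This holds for $T\le n\le N/T^{40}$, where $T$ is $\ln N$ times a polynomial in the conditioning and mixing parameters. A lower bound shows that the rate is optimal in $n$, $m$, $\ell$ and $N$, up to the logarithm. A second-order variant has Kullback–Leibler error $\mathcal O(m^4\ell^2\ln^2N/N)$ per symbol at every horizon $n\ge T$. The process may have forbidden strings and need not be a hidden Markov model.

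## 1 Introduction

An observable operator model (Jaeger, 2000) expresses the probability of a string as a product of $m\times m$ matrices $\tau_a$, one for each of $\ell$ symbols. The class contains the hidden Markov models (HMMs) and is strictly larger. Its constructive learning algorithms proceed in three stages:

1. Frequencies of short strings are collected in counting matrices.
2. These matrices are compressed by a *characterizer* $C$ and an *indicator* $Q$.
3. The operators are obtained from a linear equation.

The main theorem of Zhao, Jaeger and Thon (2009a, Proposition 3) states that counting errors $\delta_V,\delta_W$ lead to a relative error in the stacked operators of at most

$$\frac{\|\tau-\hat\tau\|}{\|\tau\|}\le\beta:=\kappa(\delta_V+\ell\delta_W),\tag{1}$$

where $\kappa$ depends on $C$ and $Q$. Their *error controlling* (EC) algorithm and its constructive version (Zhao et al., 2009b) aim to minimize $\kappa$. Its minimum is large whenever the underlying probability matrix has a small nonzero singular value.

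The distance in (1) depends on the choice of coordinates. Work on the closely related spectral algorithms (see Thon and Jaeger, 2015) instead bounds the error of the learnt distribution on strings of length $n$. Hsu, Kakade and Zhang (2012) did this for full-rank HMMs. Fanizza et al. (2026) did it for finitely correlated states, which include stationary OOMs, and theirs is the strongest such guarantee for general OOMs that we know. With $N$ independent short samples, both bounds have the form

$$\text{total variation error}\ \le\ (\text{a polynomial in the dimensions and inverse singular values})\cdot\frac n{\sqrt N}.$$

For state-emission HMMs, Han, Jiang and Wu (2024) obtain the optimal prediction risk without any singular values, but in time $N^{\mathcal O(m^2+m\ell)}$. Under standard hardness assumptions, polynomial-time learning needs some nondegeneracy condition (Mossel and Roch, 2006). Efficient refinements of moment estimates are known in an asymptotic sense, either within the class of moment estimators (Tran et al., 2016) or for HMMs with known emission probabilities (Mattila et al., 2017).

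In this article we show that conditioning need only determine the range of $N$ and $n$ in which the error bound applies. Within that range, a polynomial-time procedure, which we call the *likelihood refining* (LR) algorithm, achieves

$$\text{total variation error}\ \le\ c\,\ln N\sqrt{\frac{n\,m^2\ell}{N}}$$

with an absolute constant $c$ (Propositions 6 and 7). No estimator can improve on this by more than the logarithm (Proposition 8). No estimator that uses only the counting matrices can improve on the order $n/\sqrt N$ (Proposition 9).

LR follows the one-step principle of Le Cam (1956), in that it expands the model around a preliminary estimate. The usual expansion of the log-likelihood is unavailable, because true probabilities may vanish and estimated ones may be negative. We therefore expand the probabilities themselves. We dominate the remainder by a distribution from which we can sample, and mix a few such samples into the data. The result is a compactly represented Markov chain of high order, in general not an OOM of dimension $m$.

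Section 2 collects the tools. Section 3 develops the algorithm and its error bound, Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Some Basics of OOM Theory

**The setting.** Let $O$ be an alphabet of $\ell\ge2$ symbols. The target is a stationary process with a minimal OOM of known dimension $m$:

$$P(u)=\mathbf 1^{\mathsf T}\tau_u\boldsymbol w_0,\qquad \tau_{a_1\dots a_t}:=\tau_{a_t}\cdots\tau_{a_1},\qquad \mathbf 1^{\mathsf T}\boldsymbol w_0=1,\qquad \mathbf 1^{\mathsf T}\sum_a\tau_a=\mathbf 1^{\mathsf T}.\tag{2}$$

We write $P_n$ for its law on $O^n$ and $\epsilon$ for the empty string. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. Constants in $\mathcal O(\cdot)$ are absolute.

The indicative strings $\bar a_j$ and the characteristic strings $\bar b_i$ both enumerate $O^k$, and $r=\ell^k$. Put

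$$W_u=[P(\bar a_ju\bar b_i)]_{i,j},\qquad V=W_\epsilon,\qquad \boldsymbol v_0=V\mathbf 1 .$$

Like Zhao et al. (2009a), we assume that $V$ has rank $m$. Let $\sigma=\sigma_m(V)\le1$.

We have $W_u=\Pi\tau_u\Phi$, where $\Pi$ has rows $\mathbf 1^{\mathsf T}\tau_{\bar b_i}$, $\Phi$ has columns $\tau_{\bar a_j}\boldsymbol w_0$, and both have rank $m$. By stationarity, the nonnegative entries of $W_u$ sum to $P(u)$. Hence

$$W_{vu}=W_uV^\dagger W_v,\qquad \|W_u\|,\ \|W_u\mathbf 1\|,\ \|W_u^{\mathsf T}\mathbf 1\|\le P(u),\qquad P(vu)\le\frac{P(v)P(u)}\sigma .\tag{3}$$

**The learning equation.** Let $V^*,W_a^*$ be the corresponding matrices of relative frequencies in one training sequence $s_1\dots s_N$, and let $\boldsymbol v_0^*=V^*\mathbf 1$. Set $\delta_V=\|V-V^*\|$ and $\delta_W^2=\sum_a\|W_a-W_a^*\|^2$.

Take any $C\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{r\times m}$, possibly depending on the data, with $\mathbf 1^{\mathsf T}C=\mathbf 1^{\mathsf T}$ and $CV^*Q=I$. The EC algorithm produces such a pair. The estimate and its condition number are

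$$\hat\tau_a=CW_a^*Q,\qquad \hat{\boldsymbol w}_0=C\boldsymbol v_0^*,\qquad \kappa=\|C\|\,\|Q\|,$$

and $\beta$ is defined in (1). We need the following form of that bound.

**Proposition 1** *We have $m\le\kappa$ and $r\le\kappa^2$. If $\beta\le1/2$, then $1/\sigma\le2\kappa$, and the process has a representation (2) in which*

$$\|\tau_u\|\le2\kappa P(u),\qquad \|\boldsymbol w_0\|\le\frac{\kappa}{\sqrt m},\qquad \|\tau_a-\hat\tau_a\|\le2\kappa\beta,\qquad \|\boldsymbol w_0-\hat{\boldsymbol w}_0\|\le\kappa\beta .$$

**Proof:** First, $m=\operatorname{tr}(CV^*Q)\le\kappa$. The identity $C^{\mathsf T}\mathbf 1=\mathbf 1$ gives $\|C\|\ge\sqrt{r/m}$, and $\mathbf 1^{\mathsf T}V^*Q=\mathbf 1^{\mathsf T}$ gives $\|Q\|\ge\sqrt m$. Thus $\sqrt r\le\kappa$ and $\|C\|\le\kappa/\sqrt m$.

Since $\|CVQ-I\|\le\kappa\delta_V\le1/2$, the inverse of $CVQ=(C\Pi)(\Phi Q)$ has spectral norm at most 2. The matrix $G=Q(CVQ)^{-1}C$ satisfies $VGV=V$. Hence $V^\dagger=V^\dagger VGVV^\dagger$ and $1/\sigma\le2\kappa$.

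The change of coordinates $C\Pi$ preserves $\mathbf 1^{\mathsf T}$ and gives $\tau_u=(CW_uQ)(CVQ)^{-1}$ and $\boldsymbol w_0=C\boldsymbol v_0$. This proves the first two displayed bounds. The others follow from the identity behind (1),

$$\tau_a-\hat\tau_a=C(W_a-W_a^*)Q-\tau_aC(V-V^*)Q,$$

and from $\|\boldsymbol v_0-\boldsymbol v_0^*\|\le\sqrt r\,\delta_V\le\beta$. $\square$

**Forgetting the distant past.** Golowich, Moitra and Rohatgi (2023) proved exponential forgetting for observable HMMs. To obtain it for OOMs we combine the mutual information argument of Sharan et al. (2018) with the exterior-power argument of Benoist et al. (2019).

**Proposition 2** *Let $t_0=k\lceil32\sigma^{-5}\rceil$. For all $j,t\ge0$,*

$$\sum_{v\in O^j,\,u\in O^t}P(vu)\sum_{a\in O}|P(a|vu)-P(a|u)|\ \le\ \sigma^{-4}\,2^{-\lfloor t/t_0\rfloor}.$$

**Proof:** Put $G(t)=\sum_{u\in O^t}\sqrt{\sigma_1(W_u)\sigma_2(W_u)}\le1$. The product $\sigma_1\sigma_2$ is the spectral norm of the second exterior power, so it is submultiplicative. By (3), $G(t+t')\le G(t)G(t')/\sigma$.

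The matrix $W_u/P(u)$ is the joint law of the $k$ symbols before and the $k$ symbols after an occurrence of $u$. Its second singular value is at most its entrywise $\ell_1$-distance from the product of its marginals. The inequalities of Pinsker and Jensen give $G(t)\le(2I_t)^{1/4}$, where $I_t$ is the mutual information of these two blocks given the $t$ symbols between them.

By the chain rule and the last part of (3), $\sum_{i\ge1}I_{ik}\le\ln(1/\sigma)\le1/\sigma$. Hence some $t_1$ with $1\le t_1\le t_0$ has $I_{t_1}\le\sigma^4/32$, and so $G(t_1)\le\sigma/2$. It follows that $G(t)\le2^{-\lfloor t/t_0\rfloor}$.

Finally, $P(vua)=(\mathbf 1^{\mathsf T}W_aV^\dagger)W_u(V^\dagger W_v\mathbf 1)$, also when $v$ or $a$ is replaced by $\epsilon$. Taking the determinant of the resulting $2\times2$ matrix yields

$$|P(vua)P(u)-P(vu)P(ua)|\le\sigma^{-4}P(v)P(a)\,\sigma_1(W_u)\sigma_2(W_u).$$

Divide by $P(u)\ge\sqrt{\sigma_1(W_u)\sigma_2(W_u)}$ and sum over $v,u,a$. $\square$

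**Distances between distributions.** We use the total variation distance $\mathrm{TV}$ (half the $\ell_1$-distance), the divergence $\mathrm{KL}$, and the Hellinger distance $H$, where $H^2(R,R')=\sum(\sqrt R-\sqrt{R'})^2\le2\,\mathrm{TV}(R,R')$. Part (a) below is standard.

**Proposition 3** *(a) If $R\le bR'$ pointwise, then $\mathrm{KL}(R\|R')\le(9+4\ln b)H^2(R,R')$.*

*(b) Let $P'$ and $\tilde P$ be processes with positive probabilities. In terms of next-symbol distributions, put*

$$A=\sum_{|u|<n}P(u)\,\mathrm{TV}\big(P(\cdot|u),P'(\cdot|u)\big),\qquad B=\sum_{|u|<n}P(u)\,\mathrm{KL}\big(P'(\cdot|u)\,\|\,\tilde P(\cdot|u)\big).$$

*Then $\mathrm{TV}(P_n,\tilde P_n)\le A+\sqrt{B/2}$.*

**Proof:** (a) With $x=R/R'$, the divergence is $\sum R'(x\ln x-x+1)$. The bracket is at most $(x-1)^2\le9(\sqrt x-1)^2$ for $x\le4$, and at most $4(\sqrt x-1)^2\ln b$ for $x>4$.

(b) Run $P'$ for $n$ steps. When $a$ is emitted after $u$, let the run survive with probability $\min\{1,P(a|u)/P'(a|u)\}$. Run $\tilde P$ with the same survival rule.

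The first run survives with history $u$ with probability at most $P(u)$. It is therefore stopped with probability at most $A$, and by the chain rule its divergence from the second run is at most $B$. The second run survives with history $u$ with probability at most $\tilde P(u)$. Pinsker's inequality now gives $\sum_{u\in O^n}\min\{P(u),\tilde P(u)\}\ge1-A-\sqrt{B/2}$. $\square$

## 3 The Likelihood Refining Algorithm

The algorithm has two parameters: an order $p\in\{1,2\}$ and an even window length $T$ with $2\le T\le N^{1/32}$. Its guarantee applies when

$$(5\kappa)^6\ln N\le T\qquad\text{and}\qquad\kappa\beta\le\sqrt{T/N}.\tag{H}$$

Thus the bound (1) serves only as an entry condition. Proposition 7 shows that it is met after polynomially many observations. Under (H), Proposition 1 applies and $\ln N>300$. We shall freely use

$$m\le\kappa,\qquad \ell\le r\le\kappa^2,\qquad k\le2\kappa,\qquad 2000\kappa^3\le\sqrt T .$$

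For a real function $f$ on strings, let $\langle f\rangle$ be the process with conditional probabilities $|f(ua)|/\sum_b|f(ub)|$. They are taken to be uniform when the denominator vanishes.

### 3.1 Error Analysis of the Expanded Model

The two normalizations in (2) determine the last entry of $\boldsymbol w_0$ and the last row of one operator. Collect the other $d=m^2\ell-1$ entries in a vector $y$, and let $F_y(u)=\mathbf 1^{\mathsf T}\tau_u\boldsymbol w_0$ be the resulting polynomial. Identically in $y$,

$$F_y(\epsilon)=1,\qquad \sum_aF_y(ua)=F_y(u).\tag{4}$$

Let $y^*$ belong to the representation in Proposition 1. Let $\hat y$ consist of the corresponding entries of $\hat\tau_a,\hat{\boldsymbol w}_0$, rounded to multiples of $N^{-3}$. Under (H),

$$\|\hat y-y^*\|_\infty\le\eta:=3\sqrt{T/N}.$$

In multi-index notation, write $F_{\hat y+z}(u)=\sum_\alpha g_\alpha(u)z^\alpha$. We truncate at degree $p$ and replace each monomial by a free coefficient:

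$$L_\theta(u)=g_0(u)+\sum_{1\le|\alpha|\le p}\theta_\alpha g_\alpha(u),\qquad\theta\in[-1,1]^D .$$

Here $d\le D\le(m^2\ell)^p$, so $D\le T^2$ under (H). Every $L_\theta$ satisfies (4). The Taylor approximation of $P$ corresponds to $\theta^*_\alpha=(y^*-\hat y)^\alpha$.

Errors will be measured against the *restart process* $\nu$. At each step, with probability $1-1/T$, it continues a run of $\langle F_{\hat y}\rangle$. With probability $1/T$ it emits a uniform symbol and then begins a new run. Mixtures over restart times are a familiar device in universal coding (Willems, 1996). The process $\nu$ is positive and can be sampled. The value $\nu(u)$ is computed by recursion on the last restart time.

**Proposition 4** *Assume (H) and put $\rho=T^5/\sqrt N$ and $\gamma=\rho^{p+1}$. For all $|u|\le T$ and $|\alpha|\le2$,*

$$P(u)\le8\nu(u),\qquad |g_\alpha(u)|\le T^9\nu(u),\qquad |L_{\theta^*}(u)-P(u)|\le\tfrac12\gamma\,\nu(u).$$

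**Proof:** Deleting a set $S$ of positions from $u$ leaves $|S|+1$ pieces, some possibly empty. Let $P[u;S]$ be the product of their probabilities. Put

$$h=\frac1{2\ell T},\qquad \psi(u)=\max_Sh^{|S|}P[u;S].$$

Then $\psi>0$, $\psi\ge P$ and $\psi(ua)\le\psi(u)$. We first prove bounds in terms of $\psi$, and then show that $\psi\le8\nu$.

Let $y$ be complex with $\|y-\hat y\|_\infty\le T^{-4}$. Its operators and initial vector differ from the true ones by at most $\Delta=2m^2\ell T^{-4}$ in norm. Expand the matrix product according to the set $S$ of positions that carry a difference. Proposition 1 gives

$$|F_y(u)|\le2\kappa\sum_S\Delta^{|S|}(2\kappa)^{|S|+1}P[u;S]\le4\kappa^2\Big(1+\frac{2\kappa\Delta}h\Big)^T\psi(u)\le12\kappa^2\psi(u),$$

because $2\kappa\Delta/h\le8\kappa^7T^{-3}\le1/T$. Cauchy's estimate yields $|g_\alpha(u)|\le12\kappa^2T^8\psi(u)\le T^9\psi(u)/8$.

Apply the same estimate to $z\mapsto F_{\hat y+z(y^*-\hat y)}(u)$ on the disc $|z|\le1/(\eta T^4)$. Since $\eta T^4=3\rho/\sqrt T\le1/2$, the remainder at $z=1$ after degree $j\in\{0,1,2\}$ is at most

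$$24\kappa^2(3\rho/\sqrt T)^{j+1}\psi(u)\le\tfrac1{16}\rho^{j+1}\psi(u).\tag{5}$$

Call $u$ *regular* if $\psi(u)=P(u)$. If $u=vav'$ is regular, then by (3)

$$h\,\psi(v)P(v')\le\psi(u)=P(u)\le2\kappa P(v)P(v').$$

As $P(v')\ge P(u)>0$, every proper prefix $v$ of $u$ satisfies $\psi(vb)\le\psi(v)\le4\kappa\ell T\,P(v)$ for all $b\in O$. Now use (5) with $j=0$ and $\rho\le T^{-11}$. For every proper prefix $v$,

$$|F_{\hat y}(v)|\ge(1-T^{-9})P(v),\qquad \sum_b|F_{\hat y}(vb)|\le(1+T^{-9})P(v).$$

The first inequality also holds for $v=u$. Multiplying the conditional probabilities gives $\langle F_{\hat y}\rangle(u)\ge P(u)/2$ for all regular $u$.

For arbitrary $u$, choose $S$ attaining $\psi(u)$. All its pieces are regular, since otherwise further deletions would increase the product. Considering restarts exactly at $S$, we obtain

$$\nu(u)\ge(1-1/T)^T(2h)^{|S|}\,2^{-|S|-1}P[u;S]\ge\psi(u)/8 .$$

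All three claims follow. $\square$

### 3.2 Maximizing the Likelihood

For $p=1$ the remainder bound has total mass of order $T^{10}/N$. Where $P$ nearly vanishes, this is too large for the accuracy we seek. We therefore estimate the smoothed target

$$P^\Lambda=(1-\Lambda)P_T+\Lambda\nu_T,\qquad \Lambda=\begin{cases}T^{20}/N,&p=1,\\ 1/N,&p=2.\end{cases}$$

In both cases

$$1/N\le\Lambda\le1/2,\qquad\gamma\le\Lambda/2,\qquad\gamma^2/\Lambda\le1/N.\tag{6}$$

Let $M=N-T+1$. For $i=0,\dots,M-1$, let $x^i$ be the window $s_{i+1}\dots s_{i+T}$ with probability $1-\Lambda$, and a sample from $\nu_T$ otherwise. This choice and the sample are generated from an independent random seed $U_i$. With $f_\theta=(1-\Lambda)L_\theta+\Lambda\nu$, consider the problem

$$\begin{aligned}&\text{maximize}\quad J(\theta)=\frac1M\sum_i\ln f_\theta(x^i)\quad\text{over }\theta\in[-1,1]^D\\&\text{subject to}\quad f_\theta(ub)\ge\tfrac14\Lambda\nu(ub)\quad\text{for all }b\in O\text{ and all proper prefixes }u\text{ of the }x^i.\end{aligned}\tag{7}$$

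The objective is concave, and besides the box there are at most $NT\ell$ linear constraints. They do not make $f_\theta$ nonnegative everywhere. By (4), however, they make the conditional probabilities telescope along the data, so that $\langle f_\theta\rangle(x^i)=f_\theta(x^i)$. Thus $J$ is the average log-likelihood of a valid distribution.

**Solving the problem.** Assume (H). By Proposition 4, changing each coordinate of $\theta$ by at most $N^{-3}$ changes $f_\theta$ by at most $T^{11}N^{-3}\nu$. On the cube of that radius around $\theta^*$, (6) therefore gives

$$|f_\theta-P^\Lambda|\le\gamma\nu,\qquad f_\theta\ge\tfrac12P^\Lambda\ge\tfrac12\Lambda\nu\tag{8}$$

for all strings of length at most $T$. In particular the cube is feasible. On the feasible set, $f_\theta(x^i)/\nu(x^i)$ lies between $1/(4N)$ and $2T^{11}$, so $J$ varies by $\mathcal O(\ln N)$.

The ellipsoid method finds a feasible $\varepsilon$-maximizer of a concave function in $\mathcal O(D^2\ln(bR/\varepsilon))$ steps (Bubeck, 2015, Theorem 2.4; use bisection if $D=1$). Here $b$ bounds the variation of the function, and $R$ is the ratio of the radii of an enclosing and an enclosed ball. So $\mathcal O(D^2\ln N)$ steps solve (7) to accuracy $1/N$.

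Round the solution to multiples of $N^{-3}$ and call the result $\hat\theta$. Rounding multiplies each constrained value by a factor within $1\pm1/(2N)$. The telescoping identity persists, and $J(\hat\theta)\ge\max J-2/N$. If no feasible point is found in the allotted steps, which can happen only when (H) fails, set $\hat\theta=0$. Define two distributions on $O^T$:

$$q=\langle f_{\hat\theta}\rangle_T,\qquad q^+=(1-1/N)\,q+\nu_T/N .$$

**Proposition 5** *Outside an event of probability at most $3/N$, (H) implies*

$$\mathrm{KL}(P^\Lambda\|q^+)=\mathcal O(TD\ln^2N/N).$$

*For $p=2$ the same bound holds for $\mathrm{KL}(P_T\|q^+)$.*

**Proof:** We may suppose that (H) holds for some training sequence, so that $k\le T$ and $2rk\le N$. Let $\mathcal F_i$ be generated by $s_1,\dots,s_i$ and $U_0,\dots,U_{i-1}$.

*Step 1: the average conditional law of a window.* Let $\boldsymbol e_i\in\mathbb R^r$ be the indicator vector of $s_{i+1}\dots s_{i+k}$, and put $\bar{\boldsymbol v}=\frac1M\sum_{i<M}\mathbb E[\boldsymbol e_i|\mathcal F_i]$. Along each residue class modulo $k$, each coordinate of $\boldsymbol e_i-\mathbb E[\boldsymbol e_i|\mathcal F_i]$ is a martingale difference bounded by 1. Azuma's inequality and a union bound give

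$$\Big\|\bar{\boldsymbol v}-\frac1M\sum_{i<M}\boldsymbol e_i\Big\|\le4\sqrt{rk\ln N/N},$$

except with probability $2rk/N^2\le1/N$.

The vector $\boldsymbol v_0^*$ is the average of $\boldsymbol e_i$ over $k\le i\le N-k$, so it lies within $8T/N$ of the average over $i<M$. Also $\|\boldsymbol v_0^*-\boldsymbol v_0\|\le\beta$. Under (H), therefore,

$$\|\bar{\boldsymbol v}-\boldsymbol v_0\|/\sigma\le\zeta:=4\sqrt{T/N}.$$

By (3), $P(x|s_1\dots s_i)=\mathbf 1^{\mathsf T}W_xV^\dagger\,\mathbb E[\boldsymbol e_i|\mathcal F_i]$ and $P(x)=\mathbf 1^{\mathsf T}W_xV^\dagger\boldsymbol v_0$. Hence

$$\Big|\frac1M\sum_iP(x|s_1\dots s_i)-P(x)\Big|\le\zeta P(x)\qquad(x\in O^T).\tag{9}$$

*Step 2: a uniform likelihood inequality.* We use the finite-description argument of Barron and Cover (1991). Under (H), the pair $(\hat y,\hat\theta)$ belongs to a fixed grid of at most $(2TN^3+1)^{d+D}\le N^{8D}$ points.

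Fix a grid point in place of $(\hat y,\hat\theta)$. Then $\nu$, $P^\Lambda$ and $q$ are deterministic, and we form the $x^i$ from this $\nu$ and the same seeds $U_i$. Fix also a function $\phi\ge0$ on $O^T$, and put $\mu_i=\mathbb E[\phi(x^i)|\mathcal F_i]$.

The window $x^i$ is $\mathcal F_{i+T}$-measurable, and $\mu e^{1-\mu}\le1$. So the product of $\phi(x^i)e^{1-\mu_i}$ over one residue class modulo $T$ has expectation at most 1. The geometric mean of these $T$ products is at most their arithmetic mean, so it too has expectation at most 1. By Markov's inequality, except with probability $N^{-8D-1}$,

$$\frac1M\sum_i\ln\phi(x^i)\le\frac1M\sum_i(\mu_i-1)+\xi,\qquad \xi:=\frac{T(8D+1)\ln N}M .$$

At every grid point take $\phi=\sqrt{q/P^\Lambda}$ and, if $q$ is positive, also $\phi=P^\Lambda/q$. The total exceptional probability is at most $2/N$. Outside this event the inequality holds for data-dependent grid points as well. Write $\mathbb E_\Lambda$ for expectation under $P^\Lambda$. By (9) and the Cauchy–Schwarz inequality,

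$$\frac1M\sum_i\ln\phi(x^i)\le\mathbb E_\Lambda(\phi-1)+\zeta\sqrt{\mathbb E_\Lambda(\phi-1)^2}+\xi .\tag{10}$$

*Step 3: comparison with the Taylor approximation.* Return to the actual pair $(\hat y,\hat\theta)$ and let $H=H(P^\Lambda,q)$. For $\phi=\sqrt{q/P^\Lambda}$, the right side of (10) is

$$-H^2/2+\zeta H+\xi\le-H^2/4+\zeta^2+\xi.$$

Let $\theta^\circ$ be a grid point in the cube around $\theta^*$. By (4) and (8), $f_{\theta^\circ}$ is a positive distribution on $O^T$ and equals $\langle f_{\theta^\circ}\rangle_T$. For $\phi=P^\Lambda/f_{\theta^\circ}\le2$, (6) and (8) give

$$\mathbb E_\Lambda(\phi-1)=\sum_x\frac{(P^\Lambda(x)-f_{\theta^\circ}(x))^2}{f_{\theta^\circ}(x)}\le\frac{2\gamma^2}\Lambda\le\frac2N,\qquad \mathbb E_\Lambda(\phi-1)^2\le\frac4N .$$

The right side of (10) is then at most $3/N+\zeta^2+\xi$. Adding twice the first instance of (10) to the second, we get

$$-\frac2N\le J(\hat\theta)-J(\theta^\circ)\le-\frac{H^2}2+3\zeta^2+3\xi+\frac3N .$$

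Thus $H^2=\mathcal O(TD\ln N/N)$.

Finally, $H^2(q,q^+)\le2/N$, and for $p=2$ also $H^2(P_T,P^\Lambda)\le2/N$. By Proposition 4, both $P_T$ and $P^\Lambda$ are at most $8Nq^+$. The triangle inequality and Proposition 3(a) finish the proof. $\square$

### 3.3 The Complete Algorithm and Its Error Bound

The bound in Proposition 5 is proportional to $T$, but it is shared among $T$ symbols. Averaging over context lengths, as Han et al. (2024) do, cancels this factor.

> **Algorithm 1: The likelihood refining algorithm**
>
> **Input:** the sequence $s_1\dots s_N$, the estimate $(\{\hat\tau_a\},\hat{\boldsymbol w}_0)$, the parameters $T$ and $p$.
>
> 1. Form $\hat y$, the restart process $\nu$ and the windows $x^i$.
> 2. Solve (7), round the solution, and form $q^+$.
> 3. Let $\tilde P_T=q^+$. For $|u|\ge T$ put
> $$\tilde P(a|u)=\frac2T\sum_{t=T/2}^{T-1}q^+(a\,|\,u^{(t)}),$$
> where $u^{(t)}$ is the suffix of $u$ of length $t$, read as the beginning of a window.
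>
> **Output:** the process $\tilde P$, represented by $(\hat y,\hat\theta)$.

The output is always a valid process. For one string, the $g_\alpha$ are obtained by multiplying matrices of polynomials truncated at degree $p$. Training therefore takes $N\cdot\mathrm{poly}(m,\ell,T,\ln N)$ real arithmetic operations, and one prediction takes $\mathrm{poly}(m,\ell,T)$. The following is our main result.

**Proposition 6** *There is an absolute constant $c$ with the following property. Let the process be as in Section 2, and let $T$ be even with $2\le T\le N^{1/32}$. Outside an event of probability at most $3/N$, (H) implies, simultaneously for all $n\ge1$:*

*(a) for $p=1$,*

$$\mathrm{TV}(P_n,\tilde P_n)\le c\,\ln N\sqrt{\frac{(n+T)\,m^2\ell}N}+\frac{3nT^{20}}N ,$$

*which is $\mathcal O(\ln N\sqrt{nm^2\ell/N})$ for $T\le n\le N/T^{40}$;*

*(b) for $p=2$,*

$$\mathrm{KL}(P_n\|\tilde P_n)\le c\,\frac{(n+T)\,m^4\ell^2\ln^2N}N .$$

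**Proof:** Under (H) we have $t_0\le33(2\kappa)^6$, so $T/(2t_0)\ge3.69\ln N$. For $t\ge T/2$, the bound of Proposition 2 is therefore at most

$$32\kappa^4N^{-2.55}\le N^{-5/2}.\tag{11}$$

(a) Build a process $P'$ from $P^\Lambda$ in the way that step 3 builds $\tilde P$ from $q^+$. We bound the quantities $A$ and $B$ of Proposition 3(b).

The distribution $P^\Lambda(\cdot|u)$ is a mixture of $P(\cdot|u)$ and $\nu(\cdot|u)$, with weight $\Lambda\nu(u)/P^\Lambda(u)$ on the latter. Since $P\le2P^\Lambda$, for each $t<T$ we have

$$\sum_{u\in O^t}P(u)\,\mathrm{TV}\big(P(\cdot|u),P^\Lambda(\cdot|u)\big)\le2\Lambda .$$

Stationarity, convexity and (11) give $A\le n(2\Lambda+N^{-5/2})\le3n\Lambda$.

Write $\mathcal K=\mathrm{KL}(P^\Lambda\|q^+)=\sum_{t<T}\mathcal K_t$ by the chain rule. Again because $P\le2P^\Lambda$, the histories of length $t<T$ contribute at most $2\mathcal K_t$ to $B$. By stationarity and joint convexity of KL, the histories of each length $j\ge T$ contribute at most $4\mathcal K/T$. Proposition 5 yields

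$$B\le(2+4n/T)\,\mathcal K=\mathcal O\big((n+T)D\ln^2N/N\big),$$

and $D\le m^2\ell$.

(b) Now write $\mathcal K=\mathrm{KL}(P_T\|q^+)=\sum_{t<T}\mathcal K_t$. The first $T$ symbols contribute at most $\mathcal K$ to the divergence. Let $\mathsf h_t$ be the conditional entropy of a symbol given its $t$ predecessors. By concavity of the logarithm, the symbol after $j\ge T$ others contributes at most

$$\frac2T\sum_{t=T/2}^{T-1}(\mathcal K_t+\mathsf h_t-\mathsf h_j).$$

Since $\int_0^1(1+\ln x)^2dx=1$, we have $|x\ln x-x'\ln x'|\le\sqrt{|x-x'|}$ on $[0,1]$. With (11) and Cauchy–Schwarz, this gives $\mathsf h_t-\mathsf h_j\le\sqrt{\ell N^{-5/2}}\le1/N$. The total is at most $(1+2n/T)\mathcal K+n/N$, and Proposition 5 applies with $D\le m^4\ell^2$. $\square$

It remains to see that (H) can be met. The mixing of the process enters through

$$\Gamma=\sup_{N>2k}N\,\mathbb E(\delta_V^2+\delta_W^2).$$

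**Proposition 7** *If the process is ergodic, then $\Gamma<\infty$. Let $0<\delta<1$ and $\kappa_0=2m\sqrt r/\sigma$, and suppose that*

$$T\ge\max\{(5\kappa_0)^6\ln N,\ 4\kappa_0^4\ell^2\Gamma/\delta\},\qquad N\ge\max\{T^{32},\,6/\delta\}.$$

*Then a pair $(C,Q)$ can be computed from $V^*$ in polynomial time such that the bounds of Proposition 6 hold with probability at least $1-\delta$. A suitable even $T$ exists as soon as $N$ exceeds a fixed polynomial in $r$, $1/\sigma$, $\Gamma$ and $1/\delta$.*

**Proof:** Let $\mu=\sum_a\tau_a$ and $E=\boldsymbol w_0\mathbf 1^{\mathsf T}$. Since $\Pi\mu^j\Phi=\sum_{u\in O^j}W_u$, the powers of $\mu$ are bounded. By ergodicity their Cesàro means converge to $E$. Hence $I-\mu+E$ is invertible, and the sums

$$\sum_{j<t}(\mu^j-E)=(I-\mu^t)(I-\mu+E)^{-1}$$

are bounded in $t$. Two occurrences of $u$ separated by $j$ symbols have covariance $\mathbf 1^{\mathsf T}\tau_u(\mu^j-E)\tau_u\boldsymbol w_0$. So the variance of each count grows at most linearly in $N$, and $\Gamma<\infty$.

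By Markov's inequality, with probability at least $1-\delta/2$,

$$\delta_V+\ell\delta_W\le2\ell\sqrt{\Gamma/(\delta N)}\le\kappa_0^{-2}\sqrt{T/N}.$$

On this event $\sigma_m(V^*)>\sigma/2>\sigma_{m+1}(V^*)$, and (H) holds for any pair with $\kappa\le\kappa_0$.

To find such a pair, let $\mathcal S$ be the span of the first $m$ left singular vectors of $V^*$. It contains a nonnegative unit vector by the Perron–Frobenius theorem, so the projection of $\mathbf 1$ onto $\mathcal S$ has norm at least 1. Let the columns of $U$ be $\mathbf 1/\sqrt r$ followed by an orthonormal basis of $\mathcal S\cap\mathbf 1^\perp$. Then $\|U^{\mathsf T}z\|\ge\|z\|/\sqrt r$ for $z\in\mathcal S$.

Take an orthogonal $m\times m$ matrix $R$ with first column $\mathbf 1/\sqrt m$, and put $C=\sqrt{r/m}\,RU^{\mathsf T}$ and $Q=(CV^*)^\dagger$. Then $\mathbf 1^{\mathsf T}C=\mathbf 1^{\mathsf T}$, $\|C\|=\sqrt r$ and $\sigma_m(CV^*)\ge\sigma/(2\sqrt m)$. Hence $CV^*Q=I$ and $\kappa\le\kappa_0$. $\square$

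## 4 Lower Bounds

We now compare LR with arbitrary estimators and with estimators based on counting matrices. The arguments are the standard ones of Assouad and Le Cam (see Tsybakov, 2009). Both examples concatenate independent blocks and start at a uniformly random position in a block, so they are stationary and ergodic. Within each family, for large $N$, the quantities $\Gamma$ and $1/\sigma$ are uniformly bounded. Proposition 7 therefore applies to them.

**Arbitrary estimators.** The rate in Proposition 6(a) is optimal up to the logarithm.

**Proposition 8** *Let $\ell\ge3$, $L\ge1$, $m=2^{L+2}-2$ and $k=2L+2$. For all large $N$ there is a finite family of processes of dimension $m$, with $\operatorname{rank}V=m$, such that the following holds. For every estimator and every $n\ge4k$, some member satisfies*

$$\mathrm{TV}(P_n,\tilde P_n)\ge c'\min\{1,\sqrt{nm^2\ell/N}\}$$

*with probability at least $1/8$. The constant $c'>0$ is absolute.*

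**Proof:** Let $\#,0,1\in O$. A block has the form $\#uav$, with $u,v\in\{0,1\}^L$ and $a\ne\#$. There are $K=4^L(\ell-1)\ge m^2\ell/32$ blocks. Every block distribution is realized by a transition-emission HMM with $m$ states: one for each possible prefix of $u$, and one for each possible remaining suffix of $v$.

As base distribution take the equal mixture of the uniform law on all blocks and the uniform law on those with $u=v$. Strings of length $k$ reveal the position in the block, so $V$ is block diagonal with one block per position.

At the position after $t$ digits of $u$, summing rows and columns produces the joint law of the first $t$ digits of $u$ and of $v$. This matrix is $\frac12(4^{-t}\mathbf 1\mathbf 1^{\mathsf T}+2^{-t}I)$ and has rank $2^t$. The same holds, using the last $t$ digits, where $t$ digits of $v$ remain. Thus $V$ has rank $m$, and $\sigma$ is bounded below near the base distribution.

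Arrange the blocks with $u\ne v$ in $K'\ge K/4$ pairs. For $\omega\in\{\pm1\}^{K'}$, give the blocks in pair $j$ the probabilities $(1\pm\omega_j\varepsilon)/(2K)$, where $\varepsilon^2=kK/(48N)\le1/4$.

Two block distributions that differ in one sign have divergence at most $8\varepsilon^2/K$. The training sequence meets at most $3N/k$ blocks, so the two training laws are within total variation $1/2$. Under a uniform $\omega$, any estimator therefore misses each sign with probability at least $1/4$. It misses at least $K'/8$ signs with probability at least $1/8$.

Block distributions that differ in $K'/8$ signs have total variation distance $\Delta\ge\varepsilon/32$. A randomized test turns a block into a coin with success probability $1/2\pm\Delta/4$. A string of length $n$ contains at least $n/(2k)$ complete blocks, and a majority vote on the coins has advantage at least a constant times $\min\{1,\Delta\sqrt{n/k}\}$. So the two laws on $O^n$ are at least a constant times $\min\{1,\sqrt{nK/N}\}$ apart. Estimate $\omega$ by the member nearest to $\tilde P_n$ and use the triangle inequality. $\square$

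**Estimators based on counting matrices.** The next bound covers EC and the spectral algorithms at a fixed string length, together with any repair of their negative values. It shows that a sharper analysis of those algorithms could not have given Proposition 6.

**Proposition 9** *Fix $k$. There is $c_k>0$ such that for all large $N$ there are two HMMs, over a fixed alphabet and with $\operatorname{rank}V=m=6k+3$, with the following property. If an estimator sees only the counts of strings of length at most $2k+1$, and $n\ge16k+8$, then for one of the two HMMs*

$$\mathrm{TV}(P_n,\tilde P_n)\ge c_k\min\{1,n/\sqrt N\}$$

*with probability at least $1/3$.*

**Proof:** A block consists of $2k$ blanks followed by bits $x,y_1,\dots,y_{2k},z$. Each symbol is tagged with its position. The block has one of two equally likely hidden types, and given the type its bits are independent. The means of $(x,y_i,z)$ are $(\vartheta,\frac13,\frac12)$ in the first type and $(\frac12,\frac23,0)$ in the second, where $0\le\vartheta\le1/4$.

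Two states suffice at each of the $2k+1$ cuts between bits, and one at each of the other $2k+1$ cuts. The joint law of the two symbols adjacent to a cut has exactly that rank. Hence $\operatorname{rank}V=m=6k+3$, and by compactness $\sigma$ is bounded below.

Condition on the starting position, the types, and all bits $y_i$ and $z$. Their law does not depend on $\vartheta$. A string of length $2k+1$ containing $x$ contains otherwise only blanks and bits $y_i$ of the same block. The counts are therefore determined by the $x$-bits of at most two incomplete blocks and, for each pattern $y$, by the number of complete blocks with that pattern and $x=1$. These numbers are independent and distributed as

$$\mathrm{Bin}(n_{1,y},\vartheta)+\mathrm{Bin}(n_{2,y},\tfrac12),$$

where $n_{j,y}$ counts the complete blocks of type $j$ and pattern $y$.

Shifting $\mathrm{Bin}(t,\frac12)$ by one changes it by at most $(t+1)^{-1/2}$ in total variation. The laws of the counts under $\vartheta$ and under $0$ thus differ by at most

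$$2\vartheta+\vartheta N\sum_y\mathbb E(n_{2,y}+1)^{-1/2}\le C_k\vartheta\sqrt N ,$$

because $n_{2,y}$ is binomial with mean of order $N$. Choose $\vartheta=1/(3C_k\sqrt N)$.

A block with $x=z=1$ has probability $\vartheta/4$ in one process and $0$ in the other. Their laws on $O^n$ therefore differ by at least $1-(1-\vartheta/4)^{n/(8k+4)}$. Any test based on the counts errs with probability at least $1/3$ under one of the two. Applying this to the test that selects the law nearer to $\tilde P_n$ proves the claim. $\square$

## 5 Conclusions and Future Work

The bound of Zhao, Jaeger and Thon describes how the learning equation magnifies statistical errors. We have shown that, once this bound is small enough, a polynomial-time refinement removes the magnification from the learnt distribution. The conditioning, the mixing and the string length $k$ then affect only the required training length, the computing time and the range of horizons. Within that range the error is minimax optimal up to a factor $\ln N$.

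Several limitations remain.

- The threshold on $N$ is polynomial but of very high degree. We have not optimized it, and we make no claim about performance at practical sample sizes.
- For horizons beyond $N/T^{40}$, Proposition 6(b) and Pinsker's inequality give total variation error $\mathcal O(m^2\ell\ln N\sqrt{n/N})$. This is still free of $\kappa$, but it exceeds the lower bound by a further factor $m\sqrt\ell$. We do not know whether that factor can be removed in polynomial time.
- It is open whether the same rates can be reached efficiently by a valid OOM of dimension $m$.
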